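# Optimize then Predict with Inexact Solutions: A Short Proof of the Allocation Rules and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Luo and Hong (2025) derived sample-allocation rules and convergence rates for the "optimize then predict" approach to contextual strongly convex simulation optimization. Their results cover averaged stochastic gradient descent (SGD) followed by $k$ nearest neighbors, kernel smoothing, linear regression or kernel ridge regression. We give one short, self-contained proof of all four results, over the full ranges of allocations. A single scalar recursion controls the bias and the variance of the offline solutions, and the smoothing technique enters only through three bounds on its weights. The proof also covers two points that the original argument leaves open: the projection step of SGD and the presence of negative weights.

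## 1. Introduction

Many stochastic systems must be controlled as soon as their operating conditions become known, although their performance can be assessed only by slow simulation. With decision $\theta$, observed covariate $x\in\mathcal X$ and simulation output $F$, the task is

$$\min_{\theta\in\Theta} f(\theta;x):=\mathbb E[F(\theta;x)].$$

Here $\Theta\subset\mathbb R^q$ and $\mathcal X\subset\mathbb R^d$ are compact convex sets with nonempty interiors, and $f$ is strongly convex in $\theta$.

Following Hong and Jiang (2019), two lines of work move the simulation offline. One learns the objective and optimizes the learned model once $x$ is known (Shen et al. 2021, Fan et al. 2026). The other, "optimize then predict" (OTP), solves the problem at $n$ design covariates and smooths the solutions.

Lin, Luo and Hong (2025), henceforth LLH, analyze OTP when each offline problem receives $T$ steps of Polyak–Ruppert averaged SGD (PR-SGD). Their main result, Theorems 1–4 of that paper, says how to split the budget $\Gamma=nT$. Up to logarithms, the resulting optimality gap is of order $q\Gamma^{-2/(d+2)}$ for $k$ nearest neighbors (kNN) and kernel smoothing (KS), $q\Gamma^{-1}$ for linear regression (LR), and $q\Gamma^{-1+d/(2m)}$ for kernel ridge regression (KRR) with smoothness $m$.

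Theirs is the only proof we know. It uses the auxiliary linear process, matrix-product estimates and central limit theorem of Polyak and Juditsky (1992), and the KRR theory of Tuo and Zou (2024). It then treats four error bounds and four allocation problems separately.

Two of its steps need further argument. The recursion in their Appendix C does not project the iterates, although the algorithm does. Also, their Lemmas 3 and 4 control a weighted sum of solution biases through $\sum_i w_i$. Since LR and KRR weights can be negative, a bound on $\sum_i|w_i|$ is required.

Our proof has three parts.

First, we bound the individual SGD iterates and then average the bounds. The standard recursion for the mean squared error (Chung 1954, Nemirovski et al. 2009) also holds for the bias, projection included, so none of the Polyak–Juditsky theory is needed. A bias of the order of the step size is familiar in other stochastic approximation settings (Allmeier and Gast 2024, Lauand and Meyn 2024).

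Second, we reduce every technique to three conditions on its weights, in the classical manner of Stone (1977) and Tsybakov (2009). One calculation then gives all the allocation rules.

Third, we obtain the three conditions for KRR from one identity. Its use for bias and variance is essentially Lemma 1 of Tuo and Zou (2024). To bound $\sum_i|w_i|$, we adapt Matveev's cutoff argument for spline interpolation, as presented by Hangelbroek et al. (2010) and Hangelbroek (2009). Maran and Szepesvári (2026) bound the analogous Lebesgue constant of KRR under spectral assumptions.

Section 2 sets up the problem, Section 3 treats the offline solutions, and Section 4 proves the main theorem. Section 5 concludes, and the appendices prove two routine facts.

We write $a\lesssim b$ if $a\le Cb$, $a\asymp b$ if also $b\lesssim a$, and $a\ll b$ if $a/b\to0$. Constants may depend on the problem and the target covariate, but not on $n$, $T$ or the hyperparameters $k,h,\lambda$. The symbols $\tilde O$ and $\tilde O_{\rm P}$ mean $O$ and $O_{\rm P}$ up to a power of a logarithm. Gradients and Hessians of $f$ are taken in $\theta$.

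## 2. The "Optimize then Predict" Setting

This section states the hypotheses of LLH that we use and reduces the optimality gap to a mean squared error.

### 2.1. Regularity of the Optimal Solution

**Assumption 1.** For some integer $m\ge1$, $f$ is $C^{m+1}$ on (a neighborhood of) $\Theta\times\mathcal X$. Each $f(\cdot;x)$ is strongly convex on $\Theta$.

**Assumption 2.** Each minimizer $\theta_*(x)$, $x\in\mathcal X$, is an interior point of $\Theta$.

Appendix A derives the following from compactness and the implicit function theorem.

**Proposition 1.** *The map $\theta_*$ extends to a compactly supported $C^m$ function on $\mathbb R^d$. There are $\mu,L,\rho>0$ such that $\mu I\preceq\nabla^2f\preceq LI$ on $\Theta\times\mathcal X$, and $\Theta$ contains the closed ball of radius $\rho$ about each $\theta_*(x)$, $x\in\mathcal X$.*

### 2.2. The Algorithm

The design $x_1,\dots,x_n\in\mathcal X$ is quasi-uniform:

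$$\delta_n:=\sup_{x\in\mathcal X}\min_i\|x-x_i\|\asymp n^{-1/d},\qquad \min_{i\ne j}\|x_i-x_j\|\asymp n^{-1/d}.$$

At each design covariate, an independent run of PR-SGD starts from any $\theta_0\in\Theta$ and computes

$$\theta_t=\Pi_\Theta(\theta_{t-1}-\gamma_tG_t),\qquad \bar\theta_T=\frac1{T+1}\sum_{t=0}^T\theta_t,$$

where $G_t$ is a simulated gradient and $\Pi_\Theta$ is the Euclidean projection. The prediction at a target covariate $x$ is

$$\hat\theta(x)=\sum_{i=1}^n w_i\,\bar\theta_T(x_i),$$

with deterministic weights $w_i=w(x_i,x)$ given by the smoothing technique. Let $\mathcal F_t$ be the history of a run, and put $H_x=\nabla^2f(\theta_*(x);x)$.

**Assumption 3.** There are constants $\sigma,K_1$ such that, for all $x\in\mathcal X$ and $\theta\in\Theta$,

$$\mathbb E[G_t\mid\mathcal F_{t-1}]=\nabla f(\theta_{t-1};x),\qquad \mathbb E[\|G_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2,$$

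$$\|\nabla f(\theta;x)-H_x(\theta-\theta_*(x))\|\le K_1\|\theta-\theta_*(x)\|^2.$$

**Assumption 4.** The step sizes are positive, $(\gamma_t-\gamma_{t+1})/\gamma_t=o(\gamma_t)$, and $\gamma_t=\tilde O(1/t)$.

As $\Theta$ is compact, Assumption 3 follows from Assumptions 4 and 5 of LLH, whose constants are likewise used uniformly in $x$. Assumption 4 covers the steps of order $(\log t)/t$ that LLH prescribe in their proof and experiments.

### 2.3. The Optimality Gap

Define

$$\mathrm{Gap}=f(\Pi_\Theta\hat\theta(x);x)-f(\theta_*(x);x),\qquad \mathrm{MSE}=\mathbb E\|\hat\theta(x)-\theta_*(x)\|^2.$$

Since $\nabla f(\theta_*(x);x)=0$ and $\Pi_\Theta$ is nonexpansive, Taylor's formula and Markov's inequality give

$$\mathbb E[\mathrm{Gap}]\le\tfrac L2\,\mathrm{MSE},\qquad \mathrm{Gap}=O_{\rm P}(\mathrm{MSE}).\tag{1}$$

The projection in the definition only ensures that $f$ is defined. Indeed, $\Pr(\hat\theta(x)\notin\Theta)\le\mathrm{MSE}/\rho^2$. So when $\mathrm{MSE}\to0$, the $O_{\rm P}$ bound also holds for the unprojected prediction, however $f$ is extended outside $\Theta$.

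## 3. The Effect of Inexact Solutions

All that we need from a smoothing technique is a scale $h$ and an interpolation error $b$ such that

$$\sum_i|w_i|\lesssim1,\qquad \sum_iw_i^2\lesssim\frac1{nh^d},\qquad \max_{j\le q}\Big|\sum_iw_i\theta_*^j(x_i)-\theta_*^j(x)\Big|\lesssim b.\tag{2}$$

**Proposition 2.** *Suppose that (2) holds, and that $\|\mathbb E\bar\theta_T(x_i)-\theta_*(x_i)\|\le\eta$ and $\mathbb E\|\bar\theta_T(x_i)-\theta_*(x_i)\|^2\le\eta$ for all $i$. Then*

$$\mathrm{MSE}\lesssim q\Big(b^2+\eta^2+\frac{\eta}{nh^d}\Big).$$

*Proof.* Each coordinate of $\hat\theta(x)$ has absolute bias at most $Cb+\eta\sum_i|w_i|$. By independence, its variance is at most $\eta\sum_iw_i^2$. Add squared bias and variance over the $q$ coordinates. ∎

### 3.1. Inexact Solutions from PR-SGD

The next result allows $\eta=\tilde O(1/T)$.

**Proposition 3.** *Under Assumptions 1–4, uniformly in the covariate and the starting point,*

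$$\|\mathbb E\bar\theta_T-\theta_*\|+\mathbb E\|\bar\theta_T-\theta_*\|^2\lesssim\frac{1+\sum_{t=1}^T\gamma_t}{T+1}=\tilde O(1/T).$$

*Proof.* By Assumption 4 there is $t_0\ge1$ such that $\gamma_t\le1/L$ and $\gamma_{t-1}\le(1+\mu\gamma_t/2)\gamma_t$ for $t>t_0$. We claim that if $0\le y_t\le M$ for all $t$ and

$$y_t\le(1-\mu\gamma_t)\,y_{t-1}+M\gamma_t^2\qquad(t>t_0),\tag{3}$$

then $y_t\le C\gamma_t$ for all $t\ge1$. Choose $C\ge2M/\mu$ with $C\gamma_t\ge M$ for $t\le t_0$. For $t>t_0$, induction gives $y_t\le C\gamma_t(1-\mu\gamma_t/2)+M\gamma_t^2\le C\gamma_t$, as claimed.

Put $\Delta_t=\theta_t-\theta_*$, which is bounded because $\Theta$ is. We apply the claim twice.

*Mean square.* We have $\|\Delta_t\|\le\|\Delta_{t-1}-\gamma_tG_t\|$ and $\Delta_{t-1}^\top\nabla f(\theta_{t-1};x)\ge\mu\|\Delta_{t-1}\|^2$. Hence

$$\mathbb E\|\Delta_t\|^2\le(1-2\mu\gamma_t)\,\mathbb E\|\Delta_{t-1}\|^2+\sigma^2\gamma_t^2,$$

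and the claim gives $\mathbb E\|\Delta_t\|^2\lesssim\gamma_t$.

*Bias.* Let $p_t=\theta_t-(\theta_{t-1}-\gamma_tG_t)$ be the correction made by the projection. Since $\theta_{t-1}\in\Theta$, we have $\|p_t\|\le\gamma_t\|G_t\|$. Moreover, $p_t=0$ unless $\|\Delta_{t-1}\|>\rho/2$ or $\gamma_t\|G_t\|>\rho/2$. Therefore

$$\|p_t\|\le\gamma_t\|G_t\|\Big(\frac{4\|\Delta_{t-1}\|^2}{\rho^2}+\frac{2\gamma_t\|G_t\|}{\rho}\Big).$$

Conditioning on $\mathcal F_{t-1}$ and using the mean square bound gives $\mathbb E\|p_t\|\lesssim\gamma_t^2$ for $t>t_0$. Now

$$\mathbb E\Delta_t=(I-\gamma_tH_x)\,\mathbb E\Delta_{t-1}-\gamma_t\,\mathbb E\big[\nabla f(\theta_{t-1};x)-H_x\Delta_{t-1}\big]+\mathbb Ep_t.$$

For $t>t_0$, the middle term has norm at most $K_1\gamma_t\mathbb E\|\Delta_{t-1}\|^2\lesssim\gamma_t^2$, and $\|I-\gamma_tH_x\|\le1-\mu\gamma_t$. Thus $\|\mathbb E\Delta_t\|$ also satisfies (3), so $\|\mathbb E\Delta_t\|\lesssim\gamma_t$.

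Finally, average both bounds over $t$, using the convexity of $\|\cdot\|$ and $\|\cdot\|^2$. ∎

## 4. Sample Allocation and Convergence Rates

We verify (2) for each technique and then allocate the budget. For kNN, KS and KRR, call the parameters *admissible* if

$$h\to0\quad\text{and}\quad nh^d\to\infty.$$

With the scales $h$ defined below, these are exactly the constraints that LLH impose. They imply $\delta_n\ll h$, and the lemmas are stated for large $n$.

### 4.1. k-Nearest Neighbors and Kernel Smoothing

KS, with the spherical kernel used by LLH, gives equal weights to the design points within distance $h$ of $x$. The kNN estimator gives equal weights to the $k$ closest points, and we set $h=(k/n)^{1/d}$.

**Lemma 1 (kNN and KS).** *For admissible parameters and any $x\in\mathcal X$, (2) holds with $b=h$.*

*Proof.* Let $2\delta_n\le r\le D:=\operatorname{diam}\mathcal X$. The set $x+\frac r{2D}(\mathcal X-x)$ lies in $\mathcal X$ and has volume $\gtrsim r^d$. It is covered by the balls of radius $\delta_n$ about the design points within distance $r$ of $x$. Comparing volumes shows that there are $\gtrsim nr^d$ such points.

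Consequently, both estimators average $\gtrsim nh^d$ points, all within distance $Ch$ of $x$. Since $\theta_*$ is Lipschitz, (2) follows. ∎

### 4.2. Linear Regression

Let $\phi$ be a vector of basis functions, and let $\Phi$ have rows $\phi(x_i)^\top$. The weights are $w=\Phi(\Phi^\top\Phi)^{-1}\phi(x)$. As in LLH (Section 4.3 and the proof of Lemma 3), each $\theta_*^j$ lies in the span of the basis, and $\|(\Phi^\top\Phi/n)^{-1}\|\lesssim1$.

**Lemma 2 (LR).** *For any $x\in\mathcal X$, (2) holds with $h=1$ and $b=0$, whether or not $n$ grows.*

*Proof.* The identity $\Phi^\top w=\phi(x)$ gives $b=0$. Also $\|w\|^2=\phi(x)^\top(\Phi^\top\Phi)^{-1}\phi(x)\lesssim1/n$, so $\sum_i|w_i|\le\sqrt n\,\|w\|\lesssim1$. ∎

### 4.3. Kernel Ridge Regression

Let $m>d/2$, and let $K$ be the Matérn kernel of smoothness $m-d/2$. The weights solve

$$\sum_jK(x_i,x_j)w_j+n\lambda w_i=K(x_i,x),\qquad i=1,\dots,n,\tag{4}$$

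and we set $h=\lambda^{1/(2m)}$.

The Fourier transform of the kernel is proportional to $(\kappa^2+\|\omega\|^2)^{-m}$ for some $\kappa>0$. Its reproducing kernel Hilbert space is therefore $H^m(\mathbb R^d)$, with squared norm proportional to $\int(\kappa^2+\|\omega\|^2)^m|\hat u(\omega)|^2d\omega$ (Wendland 2005, Theorem 10.12). Expanding the power gives

$$\langle u,v\rangle_K=\sum_{|\alpha|\le m}c_\alpha\int_{\mathbb R^d}D^\alpha u\,D^\alpha v,\qquad c_\alpha>0.$$

In this subsection $x$ is an interior point of $\mathcal X$. This is the setting of LLH: interiority is a hypothesis of their Lemma 5, and of the point-evaluation theorem of Tuo and Zou (2024) on which their KRR proof rests. We make no claim about KRR at boundary points.

**Lemma 3 (KRR).** *For admissible parameters, (2) holds with $b=h^{m-d/2}$.*

*Proof.* For a Borel set $A\subset\mathbb R^d$, define the positive semidefinite form

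$$\mathcal E_A(u,v)=\frac1n\sum_{x_i\in A}u(x_i)v(x_i)+h^{2m}\sum_{|\alpha|\le m}c_\alpha\int_AD^\alpha u\,D^\alpha v.$$

Write $\mathcal E_A(v)=\mathcal E_A(v,v)$, and omit $A$ when it is $\mathbb R^d$. Appendix B proves that, on every half-open cube $Q\subset\mathcal X$ of side $h$,

$$h^d\sup_Qv^2+\sum_{|\alpha|\le m}h^{2|\alpha|}\int_Q|D^\alpha v|^2\lesssim\mathcal E_Q(v).\tag{5}$$

Put $g=\lambda^{-1}\big(K(\cdot,x)-\sum_iw_iK(\cdot,x_i)\big)$. By (4), $w_i=g(x_i)/n$. By the reproducing property, $\lambda\langle g,v\rangle_K=v(x)-\sum_iw_iv(x_i)$. Together these say that

$$\mathcal E(g,v)=v(x)\qquad\text{for all }v\in H^m(\mathbb R^d).\tag{6}$$

*Variance and interpolation error.* Take $v=g$. By (5), $\mathcal E(g)=g(x)\lesssim h^{-d/2}\mathcal E(g)^{1/2}$, so $\mathcal E(g)\lesssim h^{-d}$. Hence $\sum_iw_i^2\le\mathcal E(g)/n\lesssim1/(nh^d)$. Also $\theta_*^j\in H^m(\mathbb R^d)$ by Proposition 1, so

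$$\Big|\theta_*^j(x)-\sum_iw_i\theta_*^j(x_i)\Big|=\lambda\,|\langle g,\theta_*^j\rangle_K|\le\big(\lambda\,\mathcal E(g)\big)^{1/2}\|\theta_*^j\|_K\lesssim h^{m-d/2}.$$

*Absolute sum of the weights.* Consider the boxes $B_\ell=x+[-\ell h,\ell h)^d$, with $B_0=\emptyset$, and the shells $S_\ell=B_{\ell+1}\setminus B_\ell$. Each shell is a disjoint union of half-open cubes of side $h$. Let $N$ be the largest index with $B_N\subset\mathcal X$. Since $x$ is interior, $N\asymp1/h$. We show that $e_\ell=\mathcal E_{\mathbb R^d\setminus B_\ell}(g)$ decays geometrically.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $1\le\ell<N$, let

$$\chi(y)=1-\prod_{j=1}^d\psi\big(|y^j-x^j|/h-\ell\big).$$

This smooth function is $0$ on $B_\ell$, is $1$ outside $B_{\ell+1}$, and satisfies $|D^\alpha\chi|\lesssim h^{-|\alpha|}$ uniformly in $\ell$. Since $h\le1$, Leibniz's rule gives

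$$h^{2m}|D^\alpha(\chi g)|^2\lesssim\sum_{\beta\le\alpha}h^{2|\beta|}|D^\beta g|^2\qquad(|\alpha|\le m).$$

Applying (5) on each cube of $S_\ell$, and using $0\le\chi\le1$ for the discrete part, we get $\mathcal E_{S_\ell}(\chi g)\lesssim\mathcal E_{S_\ell}(g)$.

Now take $v=\chi g$ in (6). Since $v(x)=0$, the Cauchy–Schwarz inequality yields

$$e_{\ell+1}=-\mathcal E_{S_\ell}(g,\chi g)\le C\,\mathcal E_{S_\ell}(g)=C(e_\ell-e_{\ell+1}).$$

Thus $e_{\ell+1}\le\tau e_\ell$ with $\tau=C/(1+C)<1$. As $e_1\le e_0=\mathcal E(g)$, it follows that $e_\ell\lesssim\tau^\ell h^{-d}$ for $0\le\ell\le N$.

For any $A$, Cauchy–Schwarz gives

$$\sum_{x_i\in A}|w_i|\le\Big(\frac{\#\{i:x_i\in A\}}n\Big)^{1/2}\mathcal E_A(g)^{1/2}.$$

By the separation of the design, $S_\ell$ contains $\lesssim n(\ell+1)^dh^d$ design points. Summing over $S_0,\dots,S_{N-1}$ and $\mathbb R^d\setminus B_N$, and using $N\asymp1/h$, we obtain

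$$\sum_i|w_i|\lesssim\sum_{\ell\ge0}(\ell+1)^{d/2}\tau^{\ell/2}+h^{-d/2}\tau^{N/2}\lesssim1.\tag{7}$$

This completes the proof. ∎

### 4.4. The Allocation Rules

Propositions 2 and 3 and Lemmas 1–3 give, for all four techniques,

$$\mathrm{MSE}=\tilde O(qU),\qquad U=b^2+\frac1{T^2}+\frac1{\Gamma h^d}.\tag{8}$$

Substituting $h$ and $b$ recovers the four error bounds of LLH. As in their paper, a choice of parameters is *optimal* if it minimizes the order of $U$ subject to $nT=\Gamma$ and, except for LR, admissibility.

**Theorem 1 (Theorems 1–4 of LLH).** *Let Assumptions 1–4 hold, with the techniques specified in Sections 4.1–4.3. Fix $x\in\mathcal X$, interior in the case of KRR, and let $\Gamma\to\infty$. The optimal choices are exactly those in the table, with $n=\Gamma/T$. Under each of them, the optimality gap has expectation $\tilde O(q\varepsilon)$, tends to zero in probability, and is $\tilde O_{\rm P}(q\varepsilon)$.*

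| Technique | Hyperparameter | Effort per covariate | Rate $\varepsilon$ |
|---|---|---|---|
| kNN | $kT\asymp\Gamma^{2/(d+2)}$ | $\Gamma^{1/(d+2)}\lesssim T\ll\Gamma^{2/(d+2)}$ | $\Gamma^{-2/(d+2)}$ |
| KS | $h\asymp\Gamma^{-1/(d+2)}$ | $\Gamma^{1/(d+2)}\lesssim T\ll\Gamma^{2/(d+2)}$ | $\Gamma^{-2/(d+2)}$ |
| LR | none | $T\gtrsim\Gamma^{1/2}$ | $\Gamma^{-1}$ |
| KRR | $\lambda\asymp\Gamma^{-1}$ | $\Gamma^{1/2-d/(4m)}\lesssim T\ll\Gamma^{1-d/(2m)}$ | $\Gamma^{-1+d/(2m)}$ |

*Proof.* For LR, $U=T^{-2}+\Gamma^{-1}$ attains its smallest order $\Gamma^{-1}$ exactly when $T\gtrsim\Gamma^{1/2}$.

Otherwise $b=h^s$, with $s=1$ for kNN and KS and $s=m-d/2$ for KRR. Put $h_*=\Gamma^{-1/(2s+d)}$ and $\varepsilon=h_*^{2s}=1/(\Gamma h_*^d)$. Then

$$\frac U\varepsilon=\Big(\frac h{h_*}\Big)^{2s}+\Big(\frac{h_*}h\Big)^d+\frac1{\varepsilon T^2}.$$

This is at least $1$, and it is bounded exactly when $h\asymp h_*$ and $T\gtrsim\varepsilon^{-1/2}$. In that case $nh^d\asymp1/(\varepsilon T)$, so admissibility means $T\ll\varepsilon^{-1}$. The optimal choices are therefore

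$$h\asymp h_*,\qquad \varepsilon^{-1/2}\lesssim T\ll\varepsilon^{-1}.$$

These are the entries of the table, since $kT=\Gamma h^d$ for kNN and $\lambda=h^{2m}$ for KRR. The statements about the gap follow from (1) and (8). ∎

### 4.5. Discussions

Three remarks clarify the statement. None is needed for its proof.

**4.5.1. Role of the Step Size.** LLH list only $(\gamma_t-\gamma_{t+1})/\gamma_t=o(\gamma_t)$ and positivity among their assumptions, and they fix $\gamma_t=(\log t)/t$ inside their proof. Some such restriction is necessary. Take $\Theta=[-1,1]$, $f=\theta^2/2$, $G_t=\theta_{t-1}-\xi_t$ and $\gamma_t\equiv1$. Let the $\xi_t$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\theta_t=\Pi_\Theta\xi_t$ has mean $-1/3$, although $\theta_*=0$, so the kNN prediction is inconsistent.

**4.5.2. Role of Negative Weights.** In the same example, take instead fair signs $\xi_t=\pm1$ and steps $\gamma_t\le1$ satisfying Assumption 4. The projection is then inactive. Starting the $i$th run at $\operatorname{sign}(w_i)$ gives $\mathbb E\hat\theta(x)\ge\sum_i|w_i|/(T+1)$. Hence the bound $\mathrm{MSE}=\tilde O(\varepsilon)$ at $T\asymp\varepsilon^{-1/2}$, for arbitrary starting points, forces $\sum_i|w_i|=\tilde O(1)$. An estimate such as (7) is thus unavoidable.

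**4.5.3. Meaning of Optimality.** Optimality here and in LLH refers to the bound $U$, and for KRR this bound can be improved. The derivatives of $\theta_*^j$ up to order $m$ are bounded, so their squared integrals over $S_\ell$ are $\lesssim(\ell+1)^dh^d$. Splitting $\lambda\langle g,\theta_*^j\rangle_K$ over the sets used in (7) bounds it by $Ch^m$ times the same sum. So (2) holds with $b=h^m$. The proof of Theorem 1 with $s=m$ then gives the faster rate $\varepsilon=\Gamma^{-2m/(2m+d)}$, for $\lambda\asymp\varepsilon$ and $\varepsilon^{-1/2}\lesssim T\ll\varepsilon^{-1}$.

## 5. Conclusion

The allocation rules of LLH follow from the recursion (3) and the weight conditions (2). For the nonparametric techniques they are a single rule: to reach the rate $\varepsilon$, spend $\varepsilon^{-1/2}\lesssim T\ll\varepsilon^{-1}$ iterations per covariate. The argument applies to any linear smoother satisfying (2), and to any solver whose bias and mean squared error are $\tilde O(1/T)$.

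## Appendix A. Proof of Proposition 1

The Hessian is continuous and positive definite on the compact set $\Theta\times\mathcal X$, which gives $\mu$ and $L$.

Fix $x_0\in\mathcal X$. As in LLH, apply the implicit function theorem to $\nabla f(\theta;x)=0$ at $(\theta_*(x_0),x_0)$. It gives a $C^m$ solution on an open neighborhood of $x_0$ in $\mathbb R^d$, with values in the interior of $\Theta$. By strong convexity, this solution equals $\theta_*$ at points of $\mathcal X$.

A finite smooth partition of unity joins these local solutions into a compactly supported $C^m$ extension. Finally, $\theta_*(\mathcal X)$ is a compact subset of the interior of $\Theta$, which gives $\rho$. ∎

## Appendix B. Proof of the Sampling Inequality (5)

Inequalities of this type are standard in scattered data approximation. We use two textbook facts on the unit cube $Q_0$, valid for integers $m>d/2$ (Adams and Fournier 2003, Theorems 4.12 and 5.2):

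$$\sup|u|+\sup_{z\ne z'}\frac{|u(z)-u(z')|}{\|z-z'\|^{1/2}}\lesssim\|u\|_{H^m(Q_0)},\qquad \|u\|_{H^m(Q_0)}^2\lesssim\int_{Q_0}u^2+\sum_{|\alpha|=m}\int_{Q_0}|D^\alpha u|^2.$$

Write $Q=y_0+hQ_0$ and $u(z)=v(y_0+hz)$, so that $\int_{Q_0}|D^\alpha u|^2=h^{2|\alpha|-d}\int_Q|D^\alpha v|^2$. Divide $Q$ into $J^d$ equal subcubes, where

$$J=\lfloor h/(3\delta_n)\rfloor\asymp(nh^d)^{1/d}\to\infty.$$

Each subcube has its center in $\mathcal X$ and side at least $3\delta_n$, so it has a design point in its interior. Comparing $v$ on each subcube with its value at that point, the first fact gives

$$\int_{Q_0}u^2\lesssim J^{-d}\sum_{x_i\in Q}v(x_i)^2+J^{-1}\|u\|^2_{H^m(Q_0)}.$$

Insert this into the second fact and absorb the last term, which is possible for large $J$. The result is $\|u\|_{H^m(Q_0)}^2\lesssim h^{-d}\mathcal E_Q(v)$. Together with $\sup|u|\lesssim\|u\|_{H^m(Q_0)}$, this is (5). ∎
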